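\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\KL}{\mathcal{D}_{KL}}
\newcommand{\J}{\mathcal{D}_{KL}^{sym}}

\title{\textbf{A Short Proof of the Central Limit Theorem for the
Symmetric Kullback--Leibler Divergence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Central Limit Theorem (CLT) of Rojas and
Logachov for the plug-in estimator of the symmetric Kullback--Leibler (KL)
divergence. The inequality $\ln s\le s-1$ places the estimation error between
two sums that are asymptotically the same sample mean, so the one-dimensional
CLT finishes the proof. No Taylor expansion, concentration inequality or
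multivariate limit theorem is needed. We also correct the limiting variance in
the original statement.
\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Symmetric KL divergence,
Jeffreys divergence, plug-in estimator, Central Limit Theorem.}

\section{Introduction}

The Kullback--Leibler divergence \cite{KL} of two probability vectors
$\bp=(p_j)$ and $\bq=(q_j)$ on a finite set $\mathcal X=\{a_1,\dots,a_r\}$ is
$\KL(\bp\|\bq)=\sum_j p_j\ln(p_j/q_j)$. Adding its two orientations gives the
symmetric KL divergence, or Jeffreys divergence \cite{Jeffreys},
\[
\J(\bp\|\bq):=\KL(\bp\|\bq)+\KL(\bq\|\bp)
=\sum_{j=1}^r(p_j-q_j)\ln\frac{p_j}{q_j}.
\]
Its sample version is used in feature selection under the name Information
Value \cite{RAR}, and in drift monitoring under the name Population Stability
Index \cite{Ba}.

We work with the model of Rojas and Logachov \cite{RL}. Let
$(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a pair $(X,Y)$ with values
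in $\mathcal X\times\{0,1\}$, and put
\begin{gather*}
p:=\PP(Y=1),\qquad q:=\PP(Y=0),\\
p_j:=\PP(X=a_j\mid Y=1),\qquad q_j:=\PP(X=a_j\mid Y=0).
\end{gather*}
As is implicit in \cite{RL}, all these numbers are positive. (A letter with
$p_j=q_j=0$ can be deleted, and if exactly one of $p_j,q_j$ vanishes, the
divergence is infinite.) Their empirical counterparts are
$\hat p_n:=\frac1n\sum_{i=1}^nY_i$, $\hat q_n:=1-\hat p_n$ and
\begin{equation}\label{emp}
\hat p_{j,n}:=\frac{1}{n\hat p_n}\sum_{i=1}^nY_i\,\I(X_i=a_j),\qquad
\hat q_{j,n}:=\frac{1}{n\hat q_n}\sum_{i=1}^n(1-Y_i)\,\I(X_i=a_j),
\end{equation}
where $\I$ denotes an indicator. The error of the plug-in estimator is
\[
\eta_n:=\sum_{j=1}^r(\hat p_{j,n}-\hat q_{j,n})
\ln\frac{\hat p_{j,n}}{\hat q_{j,n}}-\J(\bp\|\bq).
\]
Almost surely, the sample contains all $2r$ values of $(X,Y)$ from some $n$ on.
Until then, quantities that are undefined may be given arbitrary values, which
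affects none of the limits below. Pointwise relations involving them are
asserted only once all $2r$ values have appeared.

The asymptotic normality of $\sqrt n\,\eta_n$ is the main result of \cite{RL},
where each remainder in a chain of expansions is controlled by Hoeffding's
inequality. The shortest earlier route that we know is the delta method. It is
classical for divergence statistics \cite{ZFP}, and it is the approach to
two-sample problems taken in \cite{BL,RAR,Ba}. In the present model it requires
the multivariate CLT for the $2r$ cell frequencies, the differentiation of the
divergence composed with the quotients \eqref{emp}, and the evaluation of a
quadratic form in the multinomial covariance matrix. The proof below has none
of these steps. An exact two-sided inequality takes the place of the expansion,
and the variance is read off as the second moment of one random variable.

Both ideas behind this inequality are borrowed. Lemma~\ref{l1} is an instance
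of the variational formula for $f$-divergences \cite{Keziou,NWJ}. Bounding a
difference of two maxima by exchanging their maximizers is a standard device in
the study of optimal values; see \cite{Shapiro} for that subject, and
\cite[proof of Theorem~3.2]{GBN} for a recent use in optimal transport. Our
contribution is to note that together they reduce the theorem to the
one-dimensional CLT.

One change in the statement is unavoidable: the variance printed in
\cite[Theorem~2]{RL} is incorrect. It contains superfluous sums over the sample
and lacks a factor $1/p$ and a factor $1/q$. We prove the theorem under the
same hypotheses with these slips repaired, and Lemma~\ref{l2} shows that the
repair is necessary. The corrected value agrees, up to the normalization of the
divergence, with the one obtained for non-random sample sizes in
\cite[Theorem~2.16]{Ba}.

\section{Main results}

\begin{Theorem}[\textbf{Law of Large Numbers}]\label{t1}
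Almost surely, $\eta_n\to0$ as $n\to\infty$.
\end{Theorem}

\begin{proof}
As in \cite{RL}, the strong law of large numbers gives
\begin{equation}\label{lln}
\hat p_n\to p,\quad \hat q_n\to q,\quad
\hat p_{j,n}\to p_j,\quad \hat q_{j,n}\to q_j\qquad\text{a.s.},
\end{equation}
and $(x-y)\ln(x/y)$ is continuous for $x,y>0$.
\end{proof}

Let $h(t):=1+\ln t-1/t$ for $t>0$, and put
\[
b_j:=h\Bigl(\frac{p_j}{q_j}\Bigr),\qquad
c_j:=h\Bigl(\frac{q_j}{p_j}\Bigr),\qquad
\bar b:=\sum_{j=1}^rp_jb_j,\qquad \bar c:=\sum_{j=1}^rq_jc_j.
\]
We write $\Phi_{0,\sigma^2}$ for the centered normal law of variance
$\sigma^2$, which is the point mass at $0$ when $\sigma^2=0$.

\begin{Theorem}[\textbf{Central Limit Theorem}]\label{t2}
As $n\to\infty$, the sequence $\sqrt n\,\eta_n$ converges in distribution to
$\Phi_{0,\sigma^2}$, where
\[
\sigma^2=\frac1p\sum_{j=1}^rp_j(b_j-\bar b)^2
+\frac1q\sum_{j=1}^rq_j(c_j-\bar c)^2.
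\]
\end{Theorem}

\begin{proof}
Let $\hat b_{j,n}:=h(\hat p_{j,n}/\hat q_{j,n})$ and
$\hat c_{j,n}:=h(\hat q_{j,n}/\hat p_{j,n})$. Lemma~\ref{l1} gives
\begin{alignat*}{2}
\hat p_{j,n}b_j+\hat q_{j,n}c_j
&\le(\hat p_{j,n}-\hat q_{j,n})\ln\frac{\hat p_{j,n}}{\hat q_{j,n}}
&&=\hat p_{j,n}\hat b_{j,n}+\hat q_{j,n}\hat c_{j,n},\\
p_jb_j+q_jc_j
&=(p_j-q_j)\ln\frac{p_j}{q_j}
&&\ge p_j\hat b_{j,n}+q_j\hat c_{j,n}.
\end{alignat*}
Subtract the second line from the first and sum over $j$:
\begin{equation}\label{sandwich}
\sum_{j}\bigl[(\hat p_{j,n}-p_j)b_j+(\hat q_{j,n}-q_j)c_j\bigr]
\le\eta_n\le
\sum_{j}\bigl[(\hat p_{j,n}-p_j)\hat b_{j,n}
+(\hat q_{j,n}-q_j)\hat c_{j,n}\bigr].
\end{equation}

By \eqref{emp}, $\sqrt n(\hat p_{j,n}-p_j)=U_{j,n}/\hat p_n$ and
$\sqrt n(\hat q_{j,n}-q_j)=V_{j,n}/\hat q_n$, where
\[
U_{j,n}:=\frac1{\sqrt n}\sum_{i=1}^nY_i\bigl(\I(X_i=a_j)-p_j\bigr),\qquad
V_{j,n}:=\frac1{\sqrt n}\sum_{i=1}^n(1-Y_i)\bigl(\I(X_i=a_j)-q_j\bigr).
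\]
Each of these sums has independent centered terms bounded by $1$. So $U_{j,n}$
and $V_{j,n}$ have second moments at most $1$ and are bounded in probability.

Multiply \eqref{sandwich} by $\sqrt n$ and subtract
$\xi_n:=\sum_j(U_{j,n}b_j/p+V_{j,n}c_j/q)$. The upper bound becomes
\[
\sum_{j}\left[U_{j,n}\Bigl(\frac{\hat b_{j,n}}{\hat p_n}-\frac{b_j}{p}\Bigr)
+V_{j,n}\Bigl(\frac{\hat c_{j,n}}{\hat q_n}-\frac{c_j}{q}\Bigr)\right],
\]
and the lower bound becomes the same sum with $b_j,c_j$ in place of
$\hat b_{j,n},\hat c_{j,n}$. In both, the factors in parentheses tend to $0$
a.s.\ by \eqref{lln}. Hence $\sqrt n\,\eta_n-\xi_n\to0$ in probability.

Finally, write $b(a_j):=b_j$ and $c(a_j):=c_j$. Then $\sqrt n\,\xi_n$ is a sum
of $n$ independent copies of
\[
W:=\frac Yp\bigl(b(X)-\bar b\bigr)+\frac{1-Y}q\bigl(c(X)-\bar c\bigr).
\]
We have $\E(W\mid Y)=0$, and $\E W^2=\sigma^2$ because $Y(1-Y)=0$. The
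one-dimensional CLT for $\xi_n$ and Slutsky's theorem complete the proof.
\end{proof}

The proof includes the degenerate case $\sigma^2=0$. Since $h$ is strictly
increasing, this case occurs exactly when $p_j/q_j$ does not depend on $j$,
that is, when $\bp=\bq$.

\section{Auxiliary results}

\begin{Lemma}\label{l1}
For all $x,y,t>0$,
\[
(x-y)\ln\frac xy\ \ge\ x\,h(t)+y\,h(1/t),
\]
with equality when $t=x/y$.
\end{Lemma}

\begin{proof}
The inequality $\ln s\le s-1$ at $s=ty/x$ and at $s=x/(ty)$ gives
\[
x\ln\frac xy\ge x+x\ln t-ty,\qquad y\ln\frac yx\ge y-y\ln t-\frac xt.
\]
Both are equalities when $t=x/y$. Add them.
\end{proof}

The second lemma is not used in the proof of Theorem~\ref{t2}. It only compares
our statement with the original one. The variance displayed in
\cite[Theorem~2]{RL} is the second moment of a sum of $n$ independent copies of
the centered variable
\begin{align*}
\widetilde W:={}&\sum_{j=1}^r\Bigl[\frac{\I(X=a_j,Y=1)-pp_j}{p}
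-p_j\bigl(\I(Y=1)-p\bigr)\Bigr]b_j\\
&+\sum_{j=1}^r\Bigl[\frac{\I(X=a_j,Y=0)-qq_j}{q}
-q_j\bigl(\I(Y=0)-q\bigr)\Bigr]c_j.
\end{align*}
Read literally, it equals $n\,\E\widetilde W^2$ and depends on $n$, so
$\E\widetilde W^2$ is evidently meant.

\begin{Lemma}\label{l2}
If the coefficients $p_j$ of $\I(Y=1)-p$ and $q_j$ of $\I(Y=0)-q$ are replaced
by $p_j/p$ and $q_j/q$, then $\widetilde W$ becomes $W$. Without this
replacement,
\[
\E\widetilde W^2=\sigma^2
+\frac{\bigl(q^2\,\KL(\bp\|\bq)-p^2\,\KL(\bq\|\bp)\bigr)^2}{pq}.
\]
\end{Lemma}

\begin{proof}
After the replacement the two square brackets equal $Y(\I(X=a_j)-p_j)/p$ and
$(1-Y)(\I(X=a_j)-q_j)/q$, which proves the first claim. Since
$\I(Y=0)-q=-(Y-p)$, it follows that
\[
\widetilde W=W+(Y-p)\Bigl(\frac qp\,\bar b-\frac pq\,\bar c\Bigr).
\]
The two terms are orthogonal because $\E(W\mid Y)=0$. Now use
$\E(Y-p)^2=pq$, together with $\bar b=\KL(\bp\|\bq)$ and
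$\bar c=\KL(\bq\|\bp)$, which follow from $\sum_jp_j=\sum_jq_j=1$.
\end{proof}

For example, $\bp=(\frac23,\frac13)$, $\bq=(\frac13,\frac23)$ and $p=\frac13$
give $\E\widetilde W^2=\sigma^2+(\ln2)^2/18$. Thus $\E\widetilde W^2$ is not in
general the limiting variance. The two factors are lost in the definitions of
$y_{j,n}$ and $y'_{j,n}$ in the proof of \cite[Lemma~3]{RL}.

\begin{thebibliography}{99}

\bibitem{KL} S. Kullback and R. A. Leibler, \emph{On information and
sufficiency}, Annals of Mathematical Statistics \textbf{22}, 79--86 (1951).

\bibitem{Jeffreys} H. Jeffreys, \emph{An invariant form for the prior
probability in estimation problems}, Proceedings of the Royal Society of London
A \textbf{186}, 453--461 (1946).

\bibitem{RAR} H. Rojas, C. Alvarez and N. Rojas, \emph{Statistical hypothesis
testing for Information Value (IV)}, arXiv:2309.13183 (2023).

\bibitem{Ba} A. D. Ba, \emph{Asymptotic divergence-based monitoring for data
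drift in production AI systems: a discrete case approach}, arXiv:2611.19497
(2026).

\bibitem{RL} H. Rojas and A. Logachov, \emph{Central limit theorem on symmetric
Kullback--Leibler (KL) divergence}, arXiv:2401.16524 (2024).

\bibitem{ZFP} K. Zografos, K. Ferentinos and T. Papaioannou,
\emph{$\varphi$-divergence statistics: sampling properties and multinomial
goodness of fit and divergence tests}, Communications in Statistics -- Theory
and Methods \textbf{19}, 1785--1802 (1990).

\bibitem{BL} A. D. Ba and G. S. Lo, \emph{Divergence measures estimation and
its asymptotic normality theory in the discrete case}, European Journal of Pure
and Applied Mathematics \textbf{12}, 790--820 (2019).

\bibitem{Keziou} A. Keziou, \emph{Dual representation of $\varphi$-divergences
and applications}, Comptes Rendus Math\'ematique \textbf{336}, 857--862 (2003).

\bibitem{NWJ} X. Nguyen, M. J. Wainwright and M. I. Jordan, \emph{Estimating
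divergence functionals and the likelihood ratio by convex risk minimization},
IEEE Transactions on Information Theory \textbf{56}, 5847--5861 (2010).

\bibitem{Shapiro} A. Shapiro, \emph{Asymptotic analysis of stochastic
programs}, Annals of Operations Research \textbf{30}, 169--186 (1991).

\bibitem{GBN} A. Gonz\'alez-Sanz, E. del Barrio and M. Nutz, \emph{Sample
complexity of quadratically regularized optimal transport}, arXiv:2511.09807
(2025).

\end{thebibliography}

\end{document}
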